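# A counting proof of the thresholding guarantee for fixed-precision Hyper-Dimensional Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-bit Hyper-Dimensional Computing (HDC) becomes cheaper when the small elements of a class vector are set to zero. Datta and Rabaey proved that, for a normal vector, this rarely changes cosine similarity by more than a prescribed error. Their proof rests on concentration of the chi-squared distribution. This work gives a short, self-contained proof of the same theorem, with the same constants and parameter range. An excessive error forces eight ninths of the elements to be small, and one use of Markov's inequality on coin tosses shows this to be unlikely. The only property of the normal distribution used is that its standard density is below 2/5, so the guarantee extends to other distributions.**

***Index Terms*—hyper-dimensional computing, thresholding, cosine similarity, probability**

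## I. Introduction

A Hyper-Dimensional Computing (HDC) classifier stores one $d$-dimensional vector per class and compares a test vector with each of them. With multi-bit elements, the usual comparison is the cosine similarity $\mathrm{d_{cos}}$, whose hardware cost grows with the bits per element. Datta and Rabaey [1] limit this cost by clipping large elements and then dividing by a constant, which sends small elements to zero. Zeroing small elements had earlier been studied empirically in [2].

The main theorem of [1] bounds the error that zeroing introduces in $\mathrm{d_{cos}}$, under the following model.

**Normality Assumption.** The class vector $X=(x_1,\dots,x_d)$ has independent $\mathcal N(0,\sigma^2)$ elements. ■

The proof in [1], the only earlier one known to the present author, bounds the error in terms of $\|X\|$. It then imports a $\chi^2_d$ concentration inequality [3, Example 2.11] to show that $\|X\|$ is not much below $\sigma\sqrt d$. Two observations make the distribution of the norm unnecessary:

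- If more than one ninth of the elements are large, they alone hold the direction of $X$ in place. This is true of every vector.
- Whether an element is large is a coin toss, and in the range of the theorem it succeeds with probability above one fifth.

The general tools are not new. Counting large coordinates is a standard small-ball technique; see [4, Section 1] and the related [5, Lemma 2.2]. Comparing discarded and retained elements by their number underlies the familiar bound for top-$k$ sparsification [6, Section 2.1]. Applying Markov's inequality to an exponential is the method of Bernstein and Chernoff [7]. The opening Cauchy–Schwarz step is taken from [1]. The contribution here is inequality (2) of the Appendix, which reduces the whole theorem to a count and leaves enough room for a crude estimate of that count.

## II. Analysis

The two transformations of [1] are recalled first. For a level $S>0$:

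**Saturation.** $X_S$ is obtained by clipping each element of $X$ to $[-S,S]$. ■

Proposition 1 treats saturation by the usual union bound. It is included so that no result of [1] on these transformations still depends on $\chi^2_d$ concentration. The main theorem does not use it.

For a threshold $C>0$:

**Thresholding.** $\tau_C(X)$ is obtained by zeroing each element with $|x_i|<C$. ■

Theorem 1 is the main theorem of [1]. Given an error $\epsilon$, the new proof counts the number $K$ of elements with magnitude at least $2C/\epsilon^2$. An error above $\epsilon$ forces $K\le d/9$, whereas the mean of $K$ exceeds $d/5$. This gap is the source of the simplification. The argument of [1] must exclude a deviation of $\|X\|^2$ from its mean by a relative amount $\sqrt{(8/d)\log(1/\delta)}$, which can be arbitrarily small. The count only has to avoid a deviation by a constant factor. Table I compares the two proofs.

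| | Proof in [1], with its lemma from [3] | This work |
|---|---|---|
| Random quantity | Squared norm | Number of successful coin tosses |
| Normal distribution enters through | Moment generating function of $x_i^2$, and a sub-exponential bound on it | Standard density is below $2/5$ |
| Tail estimate | Chernoff bound with an optimized parameter | Markov's inequality for $2^{-K}$ |

TABLE I. Ingredients of the two proofs.

The same argument applies to independent elements of any distribution, with no moment assumptions (Corollary 1). For example, if all densities are at most $L$ and $C\le\epsilon^2/(8L)$, the error exceeds $\epsilon$ with probability at most $(5/6)^d$. For thresholding, this is an extension of the kind proposed in the conclusions of [1]. For normal elements and $C=\sigma\epsilon^2/2$, Corollary 1 applies with $p=0.69$ and bounds the failure probability by $0.94^d$.

Corollary 2 combines the two transformations and recovers the fixed-precision guarantee of [1].

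## III. Conclusions

The thresholding guarantee of [1] follows at full strength from counting large elements. Neither the tails of the normal distribution nor the concentration of the norm is needed. It is enough that the elements are independent and not too likely to lie near zero. As in [1], the guarantee concerns thresholding, and does not cover the rounding of surviving elements by integer division.

## Appendix

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Write $\hat v=v/\|v\|$, so that $\mathrm{d_{cos}}(u,v)=\hat u\cdot\hat v$. Set $\hat 0=0$; the remark after Theorem 1 shows that the theorem does not depend on this convention for $\tau_C(X)$.

**Proposition 1 (Saturation).** Under the normality assumption, if $0<\delta<1$ and $S\ge\sigma\sqrt{2\log(d/\delta)}$, then $\Pr[X_S=X]\ge1-\delta$.

*Proof.* Take $\sigma=1$. The standard normal density satisfies $\varphi(S+y)\le e^{-S^2/2}\varphi(y)$ for $y\ge0$. Integrating gives $\Pr[|x_i|>S]\le e^{-S^2/2}\le\delta/d$. Sum over $i$. ■

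This contains [1, Corollary 1], because $2\log d\le d$, and $2\log(1/\delta)\le\sqrt{8d\log(1/\delta)}$ when $\delta>e^{-d/8}$.

**Theorem 1 (Thresholding; [1, Theorem 1]).** Let $X$ have independent $\mathcal N(0,\sigma^2)$ elements. Suppose $0<\epsilon\le2$, $e^{-d/8}<\delta<1$ and

$$0<C\le\frac{\sigma}{2}\epsilon^2\sqrt{1-\sqrt{(8/d)\log(1/\delta)}}.$$

Then, with probability greater than $1-\delta$, every $u\in\mathbb R^d$ satisfies

$$|\mathrm{d_{cos}}(u,X)-\mathrm{d_{cos}}(u,\tau_C(X))|\le\epsilon.$$

*Proof.* Scale so that $\sigma=1$, and write $\delta=e^{-dt^2/8}$ with $0<t<1$. Put $a=2C/\epsilon^2$, so that $a\le\sqrt{1-t}\le1-t/2$. Let $K$ be the number of elements with $|x_i|\ge a$.

*An error above $\epsilon$ forces $K\le d/9$.* Suppose some $u$ has error above $\epsilon$. Let $Y=\tau_C(X)$. Since $Y\perp X-Y$, the cosine between $X$ and $Y$ is $c=\|Y\|/\|X\|$. By Cauchy–Schwarz,

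$$\epsilon^2<\|\hat X-\hat Y\|^2\le2(1-c),\qquad\text{so}\qquad 0<C/a<1-c. \tag{1}$$

In particular $X\ne Y$ and $C<a$. The $K$ counted elements therefore survive thresholding, which gives $\|Y\|^2\ge Ka^2$ and $0<\|X-Y\|^2\le(d-K)C^2$. By (1) and Pythagoras,

$$\frac{K}{d-K}\le\frac{C^2}{a^2}\cdot\frac{\|Y\|^2}{\|X-Y\|^2}\le(1-c)^2\frac{c^2}{1-c^2}=c(1-c)\cdot\frac{c}{1+c}\le\frac14\cdot\frac12. \tag{2}$$

Hence $K\le d/9$.

*The event $K\le d/9$ is unlikely.* The density of $x_i$ is at most $1/\sqrt{2\pi}<2/5$, so $p=\Pr[|x_i|<a]\le4a/5$. By independence, $\mathbb E\,2^{-K}=\big(\frac{1+p}{2}\big)^d$. Markov's inequality and $2^{1/9}\le10/9$ give

$$\Pr[K\le d/9]\le2^{d/9}\,\mathbb E\,2^{-K}\le\Big(\frac{5+5p}{9}\Big)^d. \tag{3}$$

Since $5p\le4a\le4-2t$, this is at most $(1-2t/9)^d\le e^{-2dt/9}<e^{-dt^2/8}=\delta$. ■

**Remark (The zero vector).** The outcome $Y=0$ is not discussed in [1]. Theorem 1 remains true if it is always counted as a failure.

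If $\epsilon^2\le2$, then $C\le a$. Thus $Y=0$ forces $K=0$, which (3) already covers.

If $\epsilon^2>2$, then (1) is impossible, and $Y=0$ is the only failure. With $\sigma=1$,

$$C\le2\sqrt{1-t}\le2-t-t^2/4\le2-5t^2/4.$$

As $\varphi>1/20$ on $[-2,2]$, it follows that $\Pr[|x_i|\ge C]>t^2/8$. Hence $\Pr[Y=0]<(1-t^2/8)^d\le\delta$.

**Corollary 1 (Thresholding without Normality).** Let $C,\epsilon>0$. Suppose $x_1,\dots,x_d$ are independent and $\Pr[|x_i|<2C/\epsilon^2]\le p$ for each $i$. Then, with probability at least $1-\big(\frac{5+5p}{9}\big)^d$, every $u$ satisfies $|\mathrm{d_{cos}}(u,X)-\mathrm{d_{cos}}(u,\tau_C(X))|\le\epsilon$.

*Proof.* Steps (1) and (2) are deterministic. Step (3) needs only $\mathbb E\,2^{-K}\le\big(\frac{1+p}{2}\big)^d$, which holds by independence. ■

**Corollary 2 (Saturation followed by Normalization).** Under the normality assumption, let $0<\epsilon\le2$, $2e^{-d/8}<\delta<1$ and

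$$S\ge\sigma\sqrt{2\log(2d/\delta)},\qquad T=\frac\sigma2\epsilon^2\sqrt{1-\sqrt{(8/d)\log(2/\delta)}}.$$

Then the elements of $W=\tau_T(X_S)/T$ have magnitude at most $S/T$. With probability greater than $1-\delta$, every $u$ satisfies $|\mathrm{d_{cos}}(u,X)-\mathrm{d_{cos}}(u,W)|\le\epsilon$.

*Proof.* The magnitude bound holds by construction. Apply Proposition 1 and Theorem 1, each with $\delta/2$. By the union bound, both conclusions hold with probability greater than $1-\delta$. On that event $W=\tau_T(X)/T$, and positive scaling does not change $\mathrm{d_{cos}}$. ■

The choice $S=\sigma\sqrt{d+\sqrt{8d\log(2/\delta)}}$ gives [1, Corollary 2].
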